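# The Estimation Cost of Optimal Break Detection in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Avanesov's test for a break in a regression function compares the likelihoods of two adjacent windows with the likelihood of their union, for several window sizes at once. The same likelihood also fits the regression function. We ask whether it can do both jobs at their minimax rates, and find that the answer depends on the set of windows.

Let the windows be all powers of two from $n_-$ to $n_+$, and let each detect breaks at the minimax testing rate over a Sobolev ball of smoothness $\aleph>1/2$. Then, at one of the sample sizes involved, the mean squared error of the fit exceeds its minimax order by a factor of order at least
$$\min\Big\{\,n_+/n_-,\ \ n_+^{(2\aleph+1)/(8\aleph^2+4\aleph+1)}\Big\}^{2\aleph/(2\aleph+1)^2}.$$
The bound holds for every prior, every penalty and every calibration from pre-break data. Gaussian priors attain it up to a constant. We also determine this factor for all intermediate detection rates.

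## 1 Introduction

Many change-point methods give each segment of data a score, and report a break when two segments score better apart than together. Penalized segmentation [5], product partition models [2] and Bayesian two-sample tests [4] all have this form. Avanesov [1] applies it to nonparametric regression. His score is a Gaussian process likelihood, his window sizes are, for example, powers of two, and his critical values come from a bootstrap.

His sensitivity result [1, Theorem 3.2] requires the break to be larger than the error of the Gaussian process fit. However, testing is easier than estimation. Over a Sobolev ball the minimax rates of estimation and testing are $n^{-a_*}$ and $n^{-b_*}$, where [6, 12]
$$a_*=\frac{\aleph}{2\aleph+1}<b_*=\frac{2\aleph}{4\aleph+1}.$$
So how well can a score fit the regression function if it is to detect breaks below the estimation rate?

Penalized likelihood ratio tests are known to reach the testing rate in one-sample [10] and two-sample [13] problems, with less smoothing than is best for estimation. Those results analyse particular quadratic penalties. They leave open whether another prior or penalty could be optimal for both tasks. The closest lower bounds that we know are the bias–variance trade-offs of Low [7] and of Derumigny and Schmidt-Hieber [3], which concern estimators alone. We connect the two subjects by showing that sensitivity in successive windows forces the fit to have small bias.

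The results are as follows.

- We find the least possible loss in estimation, up to constants, for every range of dyadic windows and every detection rate $n^{-b}$ with $a_*\le b\le b_*$.
- When all large powers of two are windows, the estimation and detection exponents satisfy $2a+b/\aleph\le1$. Fixed Gaussian priors attain equality.
- When the windows are powers of four, there is no loss.
- In our setting, the prior of [1] detects breaks of size $n^{-1/2+1/(8\aleph)}$. The guarantee in [1] is $n^{-1/2+1/(4\aleph)}$, up to logarithms.

Formally, we observe $2n$ pairs $(X_i,y_i)$ around a candidate break point, with
$$y_i=f_1(X_i)+\xi_i\quad(i\le n),\qquad y_i=f_2(X_i)+\xi_i\quad(i>n).$$
The $\xi_i$ are independent standard normal variables. We test $\mathbb H_0:f_1=f_2$ against $\mathbb H_1:\|f_1-f_2\|\ge\delta$.

Section 2 describes the class of statistics and Section 3 states the results. The proofs are in the appendices.

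## 2 The statistic

We label the left window $l$, the right window $r$ and their union $lr$. On a segment $S$, a function is identified with its vector of values. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle_S$ and $|\cdot|_S$, with the subscript omitted when it is clear.

**Definition 2.1 (Score).** A *score* is a measurable real function $L(y,X)$ of a sample of any size $M$ such that:

- $L$ is invariant under permutations of the pairs $(X_i,y_i)$;
- $\Lambda(y,X):=L(y,X)+|y|^2/2$ is convex in $y$.

Its *fit* is $\hat y:=\nabla_y\Lambda(y,X)$, which exists for almost every $y$. Its *statistic* is
$$A_n:=L(y^l,X^l)+L(y^r,X^r)-L(y^{lr},X^{lr}).$$

Replacing $L$ by $\Lambda$ does not change $A_n$. We write $A_n[f_1,f_2]$ to display the regression functions, keeping the design and the noise fixed.

**Remark 2.1.** For any priors $\Pi_M$, the log marginal likelihood $\log\int e^{-|y-g|^2/2}\,\Pi_M(dg)$ is a score, and its fit is the posterior mean. For a centered Gaussian prior it equals, up to a term free of $y$, the likelihood of [1]:
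$$L=-\tfrac12y^TK^{-1}y,\qquad \hat y=Hy,\qquad H:=I-K^{-1}.\tag{2.1}$$
Here $K-I$ is the prior covariance matrix at the design points. Maximizing the marginal likelihood over a family of priors on each segment again gives a score. So does $-\inf_g\{|y-g|^2/2+\mathrm{pen}_M(g)\}$, for any nonnegative penalty, convex or not.

**Remark 2.2.** A break can lower the statistic. Take constant functions $f_1=f$ and $f_2=f+h$, and the prior $N(0,u/n)$ on all three segments. Direct computation gives
$$\mathbb E\big(A_n[f,f+h]-A_n[f,f]\big)=\frac{nu\,h\,(uh-2f)}{2(1+u)(1+2u)},$$
which is negative for $0<h<2f/u$. The pooled fit shrinks less than the separate fits, so it gains more from a stronger signal. Our lower bounds show that this effect is not peculiar to Gaussian priors.

## 3 Theoretical results

### 3.1 Assumptions and definitions

**Assumption 3.1.** The covariate space carries a probability measure $\nu$. The functions $\psi_1,\psi_2,\dots$ are orthonormal in $L_2(\nu)$ and satisfy $\sup_j\|\psi_j\|_\infty\le C_\psi$. The regression functions belong to
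$$\mathcal F:=\Big\{f=\sum_jf_j\psi_j:\ \sum_jj^{2\aleph}f_j^2\le B^2\Big\},\qquad \aleph>1/2.$$

We write $\|\cdot\|$ for the norm of $L_2(\nu)$. By Cauchy–Schwarz, $F:=\sup_{f\in\mathcal F}\|f\|_\infty$ is finite. Probabilities of sets of designs, and expectations over designs, refer to independent draws from $\nu$, independent of the noise. The constants $c,C>0$ depend only on $\aleph$, $B$, $C_\psi$ and the fixed parameters of the statement.

Let $\mathfrak N=\{n_-,2n_-,\dots,n_+\}$ be a set of consecutive powers of two. The score is used at the sample sizes $\overline{\mathfrak N}:=\mathfrak N\cup\{2n_+\}$.

**Definition 3.1 (Risk and price).** The *risk* of a score on $M$ observations without a break is
$$\mathcal R_M:=\sup_{f\in\mathcal F}M^{-1}\,\mathbb E|\hat y-f|^2.$$
Its *price* is the least $\mathcal P\ge1$ such that $\mathcal R_M\le\mathcal PM^{-2a_*}$ for all $M\in\overline{\mathfrak N}$.

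The upper bounds use a strong notion of sensitivity, and the lower bounds a weak one.

**Definition 3.2 (Sensitivity).** Window $n$ *detects* breaks of size $\delta$ at level $\alpha$ if there is a critical value $x$, depending only on the design, with the following property. For each pair $f_1,f_2\in\mathcal F$ with $\|f_1-f_2\|\ge\delta$, outside a set of designs of probability at most $1/n$,
$$\mathbb P\{A_n[f_1,f_1]>x\mid X\}\le\alpha,\qquad \mathbb P\{A_n[f_1,f_2]\le x\mid X\}\le\alpha.$$
Window $n$ *responds* to breaks of size $\delta$ with parameters $(\eta,\pi)$ if, for each such pair, outside a set of designs of probability at most $\pi$,
$$\mathbb P\{A_n[f_1,f_2]>A_n[f_1,f_1]\mid X\}\ge\eta.$$

Responding is necessary for power, however the test is calibrated. Indeed, for any random critical value $x$ that the break does not affect,
$$\mathbb P\{A_n[f_1,f_2]>x\mid X\}-\mathbb P\{A_n[f_1,f_1]>x\mid X\}\le\mathbb P\{A_n[f_1,f_2]>A_n[f_1,f_1]\mid X\}.\tag{3.1}$$
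This covers the bootstrap of [1] from pre-break data, and also an oracle who knows $f_1$.

### 3.2 The price of sensitivity

For $b\in[a_*,b_*]$ put
$$s:=2\aleph+1,\qquad\theta:=\frac{2\aleph^2}{bs^2-\aleph}.$$
As $b$ increases, $\theta$ decreases from $1$ to $(8\aleph^2+2\aleph)/(8\aleph^2+4\aleph+1)>1/2$. Let $m$ be the smallest window with $m\ge n_+^\theta$, and define
$$\mathcal P^*:=(n_+/m)^{2\aleph/s^2}\asymp\min\{n_+/n_-,\ n_+^{1-\theta}\}^{2\aleph/s^2}.$$

**Theorem 3.1.** Fix $b\in[a_*,b_*]$, $\alpha,\eta\in(0,1)$ and $C_0\ge1$. Let $n_-$ exceed a sufficiently large constant.

(i) If every $n\in\mathfrak N$ responds to breaks of size $C_0n^{-b}$ with parameters $(\eta,1/n)$, then the price of the score is at least $c\mathcal P^*$.

(ii) There are centered Gaussian priors $\Pi_M$, $M\in\overline{\mathfrak N}$, of price at most $C\mathcal P^*$, for which every $n\in\mathfrak N$ detects breaks of size $Cn^{-b}$ at level $\alpha$.

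For example, if $\aleph=1$ and $b=b_*$, the least price is of order $\min\{(n_+/n_-)^{2/9},\,n_+^{2/39}\}$.

Part (i) follows from a more general inequality.

**Theorem 3.2.** Fix $\eta\in(0,1)$. Let $\mathcal R_M\le\epsilon_M^2$ on $\overline{\mathfrak N}$, where $\epsilon_M$ is nonincreasing and $\epsilon_M\ge M^{-a_*}$. Suppose each $n\in\mathfrak N$ responds to breaks of size $\delta_n\ge n^{-b_*}$ with parameters $(\eta,\pi_n)$. Then, for all $n\in\mathfrak N$ exceeding a constant,
$$n\epsilon_n^2\ge c\,\Delta_n^{-1/\aleph},\qquad \Delta_n:=\epsilon_{2n_+}+\sum_{M\in\mathfrak N,\ M\ge n}\big(\delta_M+\epsilon_M\sqrt{\pi_M}\big).$$

The proof is in Appendix A. A segment of length $2n$ is the union for one window and a half for the next, and it receives the same score in both roles. By convexity, a responding window allows the bias to drop only slightly from sample size $n$ to $2n$. Chaining the windows bounds the bias at size $n$ by $C\Delta_n$, and so small a bias forces a large risk.

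The priors of part (ii) are constructed in Appendix D. Their variances are proportional to $1/M$, so halves and unions are shrunk equally and the effect of Remark 2.2 disappears. They also give high frequencies a weight large enough for testing but small enough to cost little in estimation.

Applying part (ii) separately to each set $\mathfrak N=\{4^i\}$ involves disjoint pairs of sample sizes. This gives the following.

**Corollary 3.1.** There are Gaussian priors with $\mathcal R_M\le CM^{-2a_*}$ for all large powers of two $M$, for which every large window $n=4^i$ detects breaks of size $Cn^{-b_*}$ at level $\alpha$.

### 3.3 Fixed kernels and unbounded windows

We next treat priors of the form used in [1].

**Theorem 3.3.** Let $\Pi_M$ be centered Gaussian with covariance $\rho_M\sum_j\mu_j\psi_j(x)\psi_j(x')$, where $\mu_j\asymp j^{-2\gamma}$, $\gamma\ge\aleph$ and $\rho_{2M}\asymp\rho_M$. Suppose that $k_M:=(M\rho_M)^{1/(2\gamma)}$ lies in $[1,M^{1-c_0}]$ for some $c_0>0$ and all large $M$. Then, for large $n$,
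$$\mathcal R_n\le C\big(k_n^{-2\aleph}+k_n/n\big),$$
and window $n$ detects breaks of size $C(k_n^{-\aleph}+k_n^{1/4}n^{-1/2})$ at level $\alpha$.

The Sobolev tuning of [1] is $\gamma=\aleph$ and $\rho_M=B^2/\log M$. It gives the size $Cn^{-1/2+1/(8\aleph)}$ announced in Section 1.

**Corollary 3.2.** Let all large powers of two be windows.

(i) Let $0<a\le a_*$ and $0<b\le b_*$. If $\mathcal R_n=O(n^{-2a})$ and the windows respond to breaks of size $O(n^{-b})$ with parameters $(\eta,1/n)$, then
$$2a+b/\aleph\le1.$$

(ii) For each $b\in[a_*,b_*]$, one fixed Gaussian prior attains equality, with every large window detecting.

(iii) Suppose $\mathcal R_n=O(n^{-2a_*})$ and $\delta_n=o(n^{-a_*})$. Then no tests of the form $A_n>x$, calibrated as in (3.1), have both error probabilities tending to zero uniformly over breaks of size at least $\delta_n$. This holds even when the errors are averaged over the design.

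Thus, for a rate-optimal fit, the requirement that the break exceed the estimation error cannot be removed from a guarantee that covers every dyadic window.

**Remark 3.1.** Like the sensitivity proof in [1], our results concern the statistic at the true break point, one window at a time. By Corollary 3.1, a test that needs only some of its windows to be sensitive can avoid the loss. The lower bounds allow hyperparameters to be learned within each segment. They do not cover hyperparameters learned from a separate sample.

## A Proof of the lower bounds

For a direction $\phi$ with $\|\phi\|=1$, define the bias
$$\beta_M(f):=M^{-1}\,\mathbb E\langle\phi,f-\hat y\rangle,$$
where $\hat y$ is the fit to $M$ observations from $f$. By Cauchy–Schwarz, $|\beta_M(f)|\le\mathcal R_M^{1/2}$ on $\mathcal F$.

*Proof of Theorem 3.2.* If $n\epsilon_n^2\ge n^{b_*/\aleph}$, the claim follows from $\Delta_n\ge n^{-b_*}$. Assume the opposite. Then $\epsilon_n/\sqrt n\le n^{-2b_*}\le\delta_n^2$. For windows $M\ge n$ put
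$$d_M:=\delta_M+\epsilon_M\sqrt{\pi_M}+(\epsilon_M/\sqrt M)^{1/2}.$$
Since $\epsilon_M\le\epsilon_n$ and $\sum_{i\ge0}2^{-i/4}<7$, we have $\sum_Md_M\le8\Delta_n$.

Window $M$ responds to breaks of size $d_M$, and $d_M\ge M^{-1/2}$. Lemma B.1 therefore gives
$$\beta_M(g)\le\beta_{2M}(g-2d_M\phi)+Cd_M\tag{A.1}$$
whenever both arguments lie in $\mathcal F$.

Take $C_1$ from Lemma C.1 and put $k=\lceil2C_1n\epsilon_n^2\rceil$. Then $k\ge n^{1/s}$, so $k^{-2\aleph}\le\epsilon_n^2$. Also $k\le n^{3/4}$ for large $n$, because $b_*/\aleph<2/3$. That lemma provides $f\in\mathcal F$ of norm $\varrho=Bk^{-\aleph}$ with $\beta_n(f)\ge\varrho/2$ in the direction $\phi=f/\varrho$.

If $\varrho>16\Delta_n$, apply (A.1) successively for $M=n,2n,\dots,n_+$, starting at $f$. All the arguments stay on the segment from $0$ to $f$, which lies in $\mathcal F$. Hence
$$\varrho/2\le\epsilon_{2n_+}+C\sum_Md_M\le C\Delta_n.$$
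In either case $Bk^{-\aleph}\le C\Delta_n$, which is the claim. ∎

*Proof of Theorem 3.1(i).* Put $k:=(n_+^{2\aleph}m)^{1/s^2}$. The definitions of $\mathcal P^*$ and $m$ give
$$k=\mathcal P^*m^{1/s},\qquad k^{-2\aleph}=\mathcal P^*n_+^{-2a_*},\qquad k\le m^{b/\aleph}.\tag{A.2}$$
The last inequality is equivalent to $m\ge n_+^\theta$.

We may assume $\mathcal P\le\mathcal P^*$. Set $\epsilon_M^2=\mathcal PM^{-2a_*}$. For $M\ge m$ we have $\epsilon_M^2\le k/m\le1$, and so
$$\Delta_m\le C\big(\sqrt{\mathcal P^*}\,n_+^{-a_*}+m^{-b}\big)\le Ck^{-\aleph}.$$
Theorem 3.2 at the window $m$ yields $\mathcal Pm^{1/s}\ge ck=c\mathcal P^*m^{1/s}$. ∎

*Proof of Corollary 3.2.* For (i), apply Theorem 3.2 with $\epsilon_M=CM^{-a}$ and let $n_+\to\infty$. This gives $n^{1-2a}\ge cn^{b/\aleph}$.

For (ii), apply Theorem 3.3 with $\rho_M=1$ and $\gamma=\aleph/(2b)$, so that $k_n=n^{b/\aleph}$. The risk is $O(n^{b/\aleph-1})$ because $b\ge a_*$. The detected size is $O(n^{-b})$ because $b\le b_*$.

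For (iii), enlarge $\delta_n$ so that $\delta_n\ge n^{-b_*}$. Suppose the sum of the errors is at most $\alpha_n\to0$. By (3.1) and Markov's inequality, window $n$ responds with parameters $(1/2,2\alpha_n)$. Letting $n_+\to\infty$ gives $\Delta_n=o(n^{-a_*})$. Theorem 3.2 then contradicts $n\epsilon_n^2=O(n^{1/s})$. ∎

## B Transfer of bias between windows

**Lemma B.1.** Let window $n$ respond to breaks of size $\delta$ with parameters $(\eta,\pi)$, and let $\mathcal R_n,\mathcal R_{2n}\le\epsilon^2$. If $g$ and $g-2\delta\phi$ belong to $\mathcal F$, then
$$\beta_n(g)\le\beta_{2n}(g-2\delta\phi)+2\delta+C(\epsilon+\delta)\Big(\frac1{\delta\sqrt n}+\sqrt\pi\Big).$$

*Proof.* Put $h=\delta\phi$ and $f=g-h$. Then $f$ and $f\pm h$ lie in $\mathcal F$, and $\|h\|_\infty\le F$. For a segment $S$ and a function $v$, define
$$e_S(v):=\nabla\Lambda_S(v+\xi)-v,\qquad I_S(v):=\Lambda_S(v+h+\xi)-\Lambda_S(v+\xi)-\langle h,v\rangle_S.$$
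Convexity gives, almost surely,
$$\langle h,e_S(v)\rangle_S\le I_S(v)\le\langle h,e_S(v+h)\rangle_S+|h|_S^2.\tag{B.1}$$

*Step 1: a bound involving only data without a break.* Convexity of $\Lambda_{lr}$ at $f+\xi$ gives
$$A_n[f,f+h]-A_n[f,f]\le I_r(f)-\langle h,e_{lr}(f)\rangle_r.$$
Let $T:=\langle h,e_{lr}(f)\rangle_r-\langle h,e_{lr}(f)\rangle_l$. By (B.1) with $v=f-h$,
$$2\langle h,e_{lr}(f)\rangle_r=\langle h,e_{lr}(f)\rangle_{lr}+T\ge I_{lr}(f-h)-|h|_{lr}^2+T.$$
Consequently,
$$A_n[f,f+h]-A_n[f,f]\le V:=I_r(f)-\tfrac12I_{lr}(f-h)+\tfrac12|h|_{lr}^2-\tfrac12T.\tag{B.2}$$

*Step 2: moments of $V$.* The score is permutation invariant, so the $2n$ variables $Z_i=h(X_i)\,e_{lr}(f)_i$ are exchangeable. Thus $\mathbb ET=0$ and
$$\mathbb ET^2=2n(\mathbb EZ_1^2-\mathbb EZ_1Z_2)\le4nF^2\epsilon^2.$$
Apply the upper bound in (B.1) to $I_r(f)$, and the lower bound to $I_{lr}(f-h)$. This gives
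$$\mathbb EV\le n\delta\big(\beta_{2n}(g-2h)-\beta_n(g)+2\delta\big).\tag{B.3}$$
The gradient of $I_S(v)$ in $\xi$ is $e_S(v+h)-e_S(v)+h$. The Gaussian Poincaré inequality and the bound on $T$ therefore yield
$$\mathbb E\operatorname{Var}(V\mid X)\le Cn(\epsilon+\delta)^2.\tag{B.4}$$

*Step 3: a lower bound on $\mathbb EV$.* Let $\mathcal E$ be the exceptional set of designs for the pair $(f,f+h)$. Outside $\mathcal E$, (B.2) gives $\mathbb P\{V>0\mid X\}\ge\eta$. Chebyshev's inequality then gives
$$\mathbb E[V\mid X]\ge-\big(\operatorname{Var}(V\mid X)/\eta\big)^{1/2}.\tag{B.5}$$

To treat $\mathcal E$, note that (B.1) implies $|V|\le C|h|_{lr}Y$, where
$$Y:=|h|_{lr}+|e_r(f)|+|e_r(f+h)|+|e_{lr}(f)|+|e_{lr}(f-h)|.$$
We have $\mathbb EY^2\le Cn(\epsilon+\delta)^2$. Since $\operatorname{Var}|h|_{lr}^2\le2nF^2\delta^2$, we also have
$$\mathbb E\big[|h|_{lr}^2\mathbf 1_{\mathcal E}\big]\le2n\delta^2\pi+F\delta\sqrt{2n\pi}\le C(n\delta^2\pi+1).$$
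Combining Cauchy–Schwarz on $\mathcal E$ with (B.4) and (B.5), we obtain
$$\mathbb EV\ge-C\sqrt n\,(\epsilon+\delta)\big(1+\delta\sqrt{n\pi}\big).$$
Compare this with (B.3) and divide by $n\delta$. ∎

## C An accurate fit must shrink

The next lemma is a directional form of the trade-off between integrated bias and variance in [3]. We prove it with the usual hypercube of alternatives.

**Lemma C.1.** There is $C_1\ge1$ such that the following holds for large $n$. Let $\mathcal R_n\le\epsilon^2$, and let the integer $k$ satisfy
$$C_1n(\epsilon^2+k^{-2\aleph})\le k\le n^{3/4}.$$
Then some $f\in\mathcal F$ of norm $\varrho=Bk^{-\aleph}$ has $\beta_n(f)\ge\varrho/2$ in the direction $f/\varrho$.

*Proof.* Let $f=\lambda\sum_{j\le k}\sigma_j\psi_j$, where $\lambda=\varrho/\sqrt k$ and the $\sigma_j$ are independent uniform signs. Every such $f$ lies in $\mathcal F$ and has norm $\varrho$. It suffices to prove $n^{-1}\mathbb E\langle f,\hat y\rangle\le\varrho^2/2$, with the signs averaged too.

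Let $\mathcal G$ be the event that the Gram matrix of $\psi_1,\dots,\psi_k$ at the design points is at most $2nI$. Put $t_j=n^{-1}\langle\psi_j,\hat y\rangle\mathbf 1_{\mathcal G}$. Then
$$\mathbb E\sum_jt_j^2\le2n^{-1}\mathbb E|\hat y|^2\le2(\epsilon+\varrho)^2.$$

Given the data and the other signs, the mean of $\sigma_j$ is
$$\tau_j=\tanh\Big(\lambda\big\langle\psi_j,\ y-\lambda\textstyle\sum_{i\ne j}\sigma_i\psi_i\big\rangle\Big).$$
Since $|\tanh x|\le|x|$ and $n\lambda^2\le B^2/C_1$, for large $C_1$ we have
$$\mathbb E\tau_j^2\le n\lambda^2(1+C_\psi^2n\lambda^2)\le2n\lambda^2.$$
By Cauchy–Schwarz, enlarging $C_1$ if necessary,
$$n^{-1}\mathbb E\big[\langle f,\hat y\rangle\mathbf 1_{\mathcal G}\big]=\lambda\sum_j\mathbb E[\tau_jt_j]\le2\varrho^2\sqrt{n/k}\,(\epsilon+\varrho)\le\varrho^2/4.$$

The complement of $\mathcal G$ contributes at most $F(\epsilon+\varrho)\mathbb P(\mathcal G^c)^{1/2}$. By Lemma E.2, this is at most $\varrho^2/4$ for large $n$. ∎

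## D Proof of the upper bounds

Both proofs use the ridge identity
$$y^TK^{-1}y=\min_g\big\{|y-g|^2+\|g\|_{\mathcal H}^2\big\},\tag{D.1}$$
where $\mathcal H$ is the reproducing kernel space of the prior. Since $K\succeq I$, we also have
$$\mathbb E\big[|\hat y-f|^2\mid X\big]\le f^TK^{-1}f+\operatorname{tr}H^2.\tag{D.2}$$
By (2.1), $2A_n=y^TQy$ with $Q=\operatorname{diag}(H_l,H_r)-H_{lr}$.

*Proof of Theorem 3.1(ii).*

*Step 1: the priors.* Take $k$ as in (A.2). Since $m\ge n_+^{1/2}$ and $\aleph>1/2$,
$$k^{-2\aleph}\le n_+^{-(4\aleph^2+\aleph)/s^2}\le n_+^{-3/8}.\tag{D.3}$$
Define
$$D_M=\lceil M^{b/\aleph}\rceil,\qquad \ell=\frac{k^2}{D_m},\qquad u_j=\max\big\{(k/j)^{2\aleph},(\ell/j)^{1/4}\big\},\qquad w_j=\frac{u_j}{1+u_j}.$$
Under $\Pi_M$, the coefficients with $j\le D_M$ are independent $N(0,u_j/M)$, and the others vanish. The weights $w_j$ decrease, $1-w_j\le(j/k)^{2\aleph}$, and $D_{2M}\le2D_M$.

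We claim that for $M\in\overline{\mathfrak N}$,
$$\sum_{j\le2D_M}w_j^2\le C\min\big\{D_Mw_{D_M}^2,\ \mathcal P^*M^{1/s}\big\}.\tag{D.4}$$

Suppose first that $M<m$. Then $m/2<n_+^\theta$, so $k\asymp m^{b/\aleph}$ and $w_{D_M}\ge c$. The sum is at most $2D_M$. Moreover, $b/\aleph\ge1/s$ gives
$$D_MM^{-1/s}\le Cm^{b/\aleph-1/s}\le C\mathcal P^*.$$

Suppose next that $M\ge m$. The sum is at most $C(k+\sqrt{\ell D_M})\le C\sqrt{\ell D_M}$. Since $\ell\le D_M$, we have $w_{D_M}\ge\frac12(\ell/D_M)^{1/4}$. Finally, $b/(2\aleph)\le1/s$ gives
$$\sqrt{\ell D_M}\le Ck(M/m)^{1/s}=C\mathcal P^*M^{1/s}.$$
This proves (D.4).

*Step 2: the risk.* For $f\in\mathcal F$ let $g^*=\sum_{j\le D_M}w_jf_j\psi_j$. Then
$$\|f-g^*\|^2+\sum_{j\le D_M}\frac{(g_j^*)^2}{u_j}=\sum_{j\le D_M}(1-w_j)f_j^2+\sum_{j>D_M}f_j^2\le B^2\big(k^{-2\aleph}+M^{-2b}\big).\tag{D.5}$$
By (D.1) and (A.2), $\mathbb Ef^TK^{-1}f\le C\mathcal P^*M^{1/s}$.

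By Lemma E.2, the Gram matrix of $\psi_1,\dots,\psi_{D_M}$ is at most $2MI$, except with probability at most $1/M$. On that event, the nonzero eigenvalues of $H$ are bounded in order by $2w_j$. Always $\operatorname{tr}H^2\le M$. Thus (D.2) and (D.4) give $\mathcal R_M\le C\mathcal P^*M^{-2a_*}$.

*Step 3: decomposition of the statistic.* Fix $n\in\mathfrak N$ and put
$$D=D_n,\qquad D'=D_{2n},\qquad W=\operatorname{diag}(w_1,\dots,w_{D'}),\qquad\omega=n^{1-2b}w_D.$$
As $b\le b_*$, we have $\sqrt D\,w_D\le C\omega$. Together with (D.4) and $w_1\ge1/2$, this shows that $\omega\ge c$.

For $S\in\{l,r\}$, let $\Psi_S$ be the $n\times D'$ matrix of values of the basis functions. We restrict to designs with $\frac n2I\preceq\Psi_S^T\Psi_S\preceq2nI$ on both windows. The eigenvalue bound of Step 2 then gives $\|Q\|_F\le C\omega$.

For $g\in\mathbb R^{D'}$ set
$$J_S(g)=|y-\Psi_Sg|_S^2+n\sum_jg_j^2/u_j.$$
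The penalty on the union is exactly the sum of these two penalties. Hence $2A_n=q_+(y)-q_-(y)$, where
$$q_+=\min(J_l+J_r)-\min J_l-\min J_r,\qquad q_-=\sum_{S=l,r}\Big(\min_{\mathbb R^D}J_S-\min J_S\Big).$$
Unmarked minima are over $\mathbb R^{D'}$. Both $q_+$ and $q_-$ are quadratic forms with values in $[0,|y|^2]$.

Write $|g|_G^2=g^TGg$. If $\hat g_S$ minimizes $J_S$, then $J_S(g)=\min J_S+|g-\hat g_S|_{G_S}^2$, where
$$G_S=\Psi_S^T\Psi_S+n\operatorname{diag}(1/u_j),\qquad \tfrac n2W^{-1}\preceq G_S\preceq2nW^{-1}.$$

*Step 4: the fit without noise.* Let $y=f$ on $S$, and let $g_S^*$ be the coefficient vector of $g^*$ from Step 2, with $M=n$. We show that, with probability at least $1-Cn^{-2}$ over the design,
$$|\hat g_S-g_S^*|_{G_S}^2\le C\omega.\tag{D.6}$$
The left side is at most $2|v|_W^2/n$, where
$$v:=G_S(\hat g_S-g_S^*)=\Psi_S^T(f-g^*)-n\operatorname{diag}(1/u_j)\,g_S^*.$$
We have $\mathbb Ev_j=0$ for $j\le D$ and $\mathbb Ev_j=nf_j$ for $j>D$. Therefore $|\mathbb Ev|_W^2/n\le B^2\omega$.

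The vector $W^{1/2}(v-\mathbb Ev)$ is a centered sum of the independent vectors
$$(f-g^*)(X_i)\,\big(\sqrt{w_j}\,\psi_j(X_i)\big)_{j\le D'}.$$
Here $\|f-g^*\|_\infty\le F$, and $\|f-g^*\|^2\le Cn^{-3/8}$ by (D.3) and (D.5). Also $\operatorname{tr}W\le CDw_D$, by (D.4) and Cauchy–Schwarz. Inequality (F.2) gives, with the stated probability,
$$|v-\mathbb Ev|_W^2/n\le CDw_D\,n^{-3/8}\log^2n\le C\omega\sqrt D\,n^{-3/8}\log^2n.$$
Since $\sqrt D\le Cn^{1/3}$, this proves (D.6).

*Step 5: conclusion.* Impose (D.6) for $f_1$ on both windows and for $f_2$ on the right window. For large $n$, all the excluded designs together have probability at most $1/n$.

Let $\bar y=\mathbb E[y\mid X]$. Since $g_S^*\in\mathbb R^D$, we have $q_-(\bar y)\le C\omega$. Also
$$q_+(\bar y)=\min_g\sum_{S=l,r}|g-\hat g_S|_{G_S}^2.$$
Under $\mathbb H_0$, the choice $g=g_l^*=g_r^*$ gives $q_+(\bar y)\le C\omega$. In general,
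$$q_+(\bar y)\ge\frac n8\,|g_l^*-g_r^*|_{W^{-1}}^2-C\omega\ge\frac{nw_D}8\big(\|f_1-f_2\|^2-4B^2n^{-2b}\big)-C\omega.$$
Lemma E.1, applied with a constant multiple of $\omega$, gives detection when $\|f_1-f_2\|\ge Cn^{-b}$. ∎

*Proof of Theorem 3.3.* Put $k=k_n$ and $\chi=nk^{-2\aleph}$. At both sample sizes $n$ and $2n$,
$$\|g\|_{\mathcal H}^2\asymp n\sum_j(j/k)^{2\gamma}g_j^2.$$
Splitting the kernel at $j=k$ writes $K-I$ as a sum of two positive semidefinite matrices. One has rank at most $k$, and the other has trace at most $Ck$. Weyl's inequality gives $\operatorname{tr}H^2\le\operatorname{tr}H\le Ck$, so $\|Q\|_F\le C\sqrt k$.

For $f\in\mathcal F$ let $f^\circ=\sum_{j\le k}f_j\psi_j$. Since $\gamma\ge\aleph$,
$$\|f^\circ\|_{\mathcal H}^2\le C\chi,\qquad n\|f-f^\circ\|^2\le B^2\chi,\qquad\|f-f^\circ\|_\infty^2\le Ck^{1-2\aleph}.$$
The risk bound follows from (D.1) and (D.2).

By (F.2), applied to the scalars $(f-f^\circ)^2(X_i)$, we have $|f-f^\circ|_S^2\le C\chi$ except with probability $Cn^{-2}$. Impose this for $f_1$ and $f_2$ on both windows. Take $q_+=y^TK_{lr}^{-1}y$, and let $q_-$ be the sum of the corresponding forms on $l$ and $r$. By (D.1), $q_-(\bar y)\le C\chi$ always, and $q_+(\bar y)\le C\chi$ under $\mathbb H_0$.

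Apply Lemma E.2 with $p_j=n\rho_n\mu_j/(1+n\rho_n\mu_j)$. On each window it gives $\frac n2\|v\|^2\le|v|_S^2+\|v\|_{\mathcal H}^2$ for all $v\in\mathcal H$, where the norm is that of $\Pi_n$. Taking $v=g-f_1^\circ$, we obtain
$$n\|g-f_1\|^2\le C\big(|g-f_1|_l^2+\|g\|_{\mathcal H}^2+\chi\big)\qquad\text{for all }g\in\mathcal H.$$
The same holds for $f_2$ on $r$. Adding the two inequalities and minimizing over $g$ gives $n\|f_1-f_2\|^2\le C(q_+(\bar y)+\chi)$. Now apply Lemma E.1 with $\omega=C(\chi+\sqrt k)$. ∎

## E Quadratic forms and random designs

**Lemma E.1.** Let $y\sim N(\bar y,I)$ and $2A=y^TQy=q_+(y)-q_-(y)$, where $q_\pm$ are quadratic forms with values in $[0,|y|^2]$. Let $\omega\ge\max\{1,\|Q\|_F,q_-(\bar y)\}$ and $z=\log(e/\alpha)$. There are absolute constants $C_2,C_3$ such that $x=\frac12\operatorname{tr}Q+C_2z\omega$ satisfies:

- $\mathbb P\{A>x\}\le\alpha$ if $q_+(\bar y)\le\omega$;
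- $\mathbb P\{A\le x\}\le\alpha$ if $q_+(\bar y)\ge C_3z\omega$.

*Proof.* The matrices of $q_\pm$ lie between $0$ and $I$, so $|Q\bar y|\le q_+(\bar y)^{1/2}+q_-(\bar y)^{1/2}$. By the Gaussian tail bound and (F.3), with probability at least $1-\alpha$,
$$|2A-\operatorname{tr}Q-q_+(\bar y)|\le q_-(\bar y)+C\sqrt z\,|Q\bar y|+Cz\|Q\|_F\le\tfrac12q_+(\bar y)+Cz\omega.$$
Both claims follow. ∎

**Lemma E.2.** Let $p_j\in[0,1]$ satisfy $P:=\sum_jp_j\le Cn^{1-c}$ and $\sum_{j>n^C}p_j\le n^{-2}$. Outside a set of designs of size $n$ whose probability decays faster than any power of $n$,
$$\Big|\,n^{-1}|v|^2-\|v\|^2\Big|\le\frac12\sum_j\frac{v_j^2}{p_j}$$
for every $v=\sum_jv_j\psi_j$ for which the right side is finite, with $0/0=0$. In particular, for $d\le n^{3/4}$, the Gram matrix of $\psi_1,\dots,\psi_d$ lies between $nI/2$ and $3nI/2$ outside such a set.

*Proof.* Put $\Phi(x)=(\sqrt{p_j}\,\psi_j(x))_j$. It suffices to show that the empirical mean of $\Phi\Phi^T$ is within $1/2$ of its expectation in operator norm.

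Discarding the coordinates $j>n^C$ changes each term by at most $C\sqrt P/n=o(1)$. Each remaining centered term $Y_i$ satisfies $\|Y_i\|_{\rm op}\le C_\psi^2P$ and $\|\mathbb EY_i^2\|_{\rm op}\le C_\psi^2P$. By (F.1), a deviation of $1/4$ has probability at most $2n^Ce^{-cn/P}$. For the last claim, take $p_j=\mathbf 1\{j\le d\}$. ∎

## F Quoted inequalities

*Matrix Bernstein inequality* [11]. Let $Y_i$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|_{\rm op}\le U$ and $\|\sum_i\mathbb EY_i^2\|_{\rm op}\le v$. Then
$$\mathbb P\Big\{\Big\|\sum_iY_i\Big\|_{\rm op}\ge t\Big\}\le2d\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).\tag{F.1}$$

*Vector Bernstein inequality* [8]. Let $Z_1,\dots,Z_n$ be independent and identically distributed in a Euclidean space, with $|Z_i|\le U$ and $\mathbb E|Z_i|^2\le v$. For an absolute constant $C$ and all $z\ge1$,
$$\mathbb P\Big\{\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>C\big(\sqrt{nvz}+Uz\big)\Big\}\le2e^{-z}.\tag{F.2}$$

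*Hanson–Wright inequality* [9], in a weakened form. For a standard normal vector $\xi$, a symmetric matrix $Q$, an absolute constant $C$ and all $z\ge1$,
$$\mathbb P\big\{|\xi^TQ\xi-\operatorname{tr}Q|>Cz\|Q\|_F\big\}\le2e^{-z}.\tag{F.3}$$
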